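# The separation threshold of an approximate Prony method for exponential sums with random phases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-valued sum of $2M+1$ complex exponentials is to be reconstructed from $2N+1$ noisy equispaced samples. For arbitrary coefficients, the noise can be amplified exponentially in $M$ once the separation of the frequencies falls below $2\pi/N$ by a fixed factor. We show that this threshold drops to $3\pi/(2N)$ when the phases of the coefficients are independent and uniformly distributed. Let the separation be at least $(1+\eta)\,3\pi/(2N)$, let $N$ be large in terms of $\eta$, and let $e^{-N}\le\delta\le 1/2$. Then, with probability at least $1-\delta$, a forward–backward approximate Prony method finds $M$ and recovers all parameters with noise amplification at most $\Gamma=\exp(C_\eta\sqrt{\log(M/\delta)})$. This holds for all moduli of the coefficients and all noise of size at most $1/\Gamma$ times the smallest modulus. Equispaced frequencies show that neither the constant $3/2$ nor the order $\sqrt{\log M}$ can be lowered. The main tool is an Ingham inequality for random phases, which needs only half of the usual number of samples.

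*Key words:* Exponential sum, parameter estimation, approximate Prony method, perturbed Hankel matrix, Vandermonde-type matrix, Ingham inequality, random phases.

*AMS Subject Classifications:* 94A12, 42C15, 65T40, 65F15, 60B20.

## 1. Introduction

Let $M\ge1$ and

$$f(x)=\sum_{j=-M}^{M}\rho_j\,e^{i\omega_jx},\qquad 0=\omega_0<\omega_1<\dots<\omega_M<\pi, \tag{1.1}$$

where $\omega_{-j}=-\omega_j$ and $\rho_{-j}=\bar\rho_j\ne0$. Distances between frequencies are measured on $\mathbb R/2\pi\mathbb Z$, and $q>0$ denotes a lower bound for the distance of any two of them. We observe real numbers

$$\tilde h_k=f(k)+e_k\quad(k=0,\dots,2N),\qquad \frac1{2N+1}\sum_{k=0}^{2N}e_k^2\le\varepsilon^2 . \tag{1.2}$$

In particular, any errors with $|e_k|\le\varepsilon$ are admitted. The task is to find $M$, the frequencies and the coefficients. Put $\rho_{\min}:=\min_j|\rho_j|$. The error of a reconstruction $\tilde f$ with the correct $M$ is measured by

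$$\Delta(f,\tilde f):=\Big(\sum_j|\rho_j-\tilde\rho_j|^2\Big)^{1/2}+N\Big(\sum_j|\rho_j|^2\,|\omega_j-\tilde\omega_j|^2\Big)^{1/2}.$$

Potts and Tasche [1], building on Beylkin and Monzón [2], proposed the approximate Prony method (APM) for this task. It forms a Hankel matrix with $L+1$ columns from the data and reads a right singular vector of a small singular value as a polynomial. For $N>\pi^2/q+L/2$, this polynomial is small at the points $e^{i\omega_j}$ [1, Theorem 4.4, Corollary 4.6]. The coefficients are then fitted by weighted least squares. Suppose that $|e_k|\le\varepsilon$, that the frequency errors are at most $\delta_0$, and that the true and the computed frequencies have separation above $\pi^2/N$. Then [1, Theorem 5.2] gives

$$\|\boldsymbol\rho-\tilde{\boldsymbol\rho}\|\le\sqrt{(6N+6)(2M+1)}\;\|(f(k))_{k=0}^{2N}\|\,\delta_0+\sqrt3\,\varepsilon .$$

Later work lowered the separation and also bounded the frequency errors. The matrix pencil method, MUSIC and ESPRIT have stability estimates for $q$ down to about $2\pi/N$ [3, 4, 5]. Fannjiang, Li and Liao [6] obtained minimax optimal errors, independent of $M$, for $q\ge8\pi/(N+1)$. For arbitrary coefficients, $2\pi/N$ is a true barrier; see [3, 7] and Theorem 6.2 (ii) below. The estimates available below this barrier assume that the frequencies form separated clusters, and they are exponential in the cluster size [5, 8, 9]. Random phases were used in [10] to subsample the data, but at a separation above the barrier.

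On the other hand, (1.1) has only $3M+1$ real parameters, and $M$ is at most about $\pi/q$. This count suggests the threshold $3\pi/(2N)$. In array processing it is classical that generic signals can be identified from exact data up to the corresponding count, and that this can be done by using the data in both directions [11, 12]. These are statements about ranks. We know of no stability estimate for general separated frequencies between the two thresholds that is subexponential in $M$.

Our main result, Theorem 5.2, supplies such an estimate. Let $q\ge(1+\eta)\,3\pi/(2N)$, $N\ge N_0(\eta)$ and $e^{-N}\le\delta\le1/2$, and let the arguments of $\rho_1,\dots,\rho_M$ be independent and uniform. With probability at least $1-\delta$, Algorithm 4.1 finds $M$ and satisfies

$$\Delta(f,\tilde f)\le\Gamma\varepsilon\quad\text{whenever}\quad\varepsilon\le\rho_{\min}/\Gamma,\qquad \Gamma=\exp\big(C_\eta\sqrt{\log(M/\delta)}\big).$$

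For fixed $\delta$, the factor $\Gamma$ grows more slowly than any power of $M$. No accuracy of the frequencies is presupposed, and the moduli and the errors may be chosen after the phases. Together with Remark 5.3 and the lower bounds of Theorem 6.2, this gives the following picture for fixed $qN$, large $N$ and $M$, small noise, and the worst $q$-separated frequencies.

| Separation | Amplification for the worst phases | Amplification for uniform phases, with high probability |
|---|---|---|
| $qN>2\pi$ | $O(1)$ | $O(1)$ |
| $3\pi/2<qN<2\pi$ | at least $e^{cM}$ | $\exp(\Theta(\sqrt{\log M}))$ |
| $qN<3\pi/2$ | at least $e^{cM}$ | at least $e^{cM}$ |

Section 2 collects facts on Vandermonde-type matrices. Section 3, the core of the paper, proves the Ingham inequality for random phases. Section 4 describes the algorithm and estimates the frequency errors, and Section 5 completes the sensitivity analysis. Section 6 gives the examples behind the lower bounds.

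In Sections 2–5 we fix $0<\eta\le1$. The letters $c,C,N_0$ denote positive constants that depend only on $\eta$ and may change from line to line. We do not compute them. Vector norms are Euclidean.

## 2. Vandermonde-type matrices

We use the discrete Ingham inequality in the following form, see [3] and [7, Theorem 3.2]. If the frequencies are $q$-separated and $k$ runs through $K$ consecutive integers, then

$$\Big(K-\frac{2\pi}q\Big)\|\mathbf x\|^2\le\sum_k\Big|\sum_jx_je^{ik\omega_j}\Big|^2\le\Big(K+\frac{2\pi}q\Big)\|\mathbf x\|^2\qquad(\mathbf x\in\mathbb C^{2M+1}). \tag{2.1}$$

For $\nu\in\mathbb N$ we set

$$\mathbf A_\nu:=(2\nu+1)^{-1/2}\big(e^{ik\omega_j}\big)_{k=-\nu,\ j=-M}^{\nu,\ M}.$$

For integers $S\ge2$ and $|\omega|\le\pi$ we have

$$\frac1S\sum_{\nu=1}^S|1-e^{i\nu\omega}|^2\ge\frac1{200}\min\{1,S|\omega|\}^2 . \tag{2.2}$$

Indeed, if $S|\omega|\le2\pi$, use $|1-e^{i\nu\omega}|\ge2\nu|\omega|/\pi$ for $\nu\le S/2$. Otherwise $|\sum_\nu e^{i\nu\omega}|\le\pi/|\omega|\le S/2$, and the left-hand side is at least 1.

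The degree $L$ of the Prony polynomials will satisfy

$$L\text{ even},\qquad N\le L\le 3N/2,\qquad qL\ge2\pi(1+\eta),\qquad N\ge N_0 . \tag{2.3}$$

Let $\mathbf v(\omega):=(L+1)^{-1/2}(e^{il\omega})_{l=-L/2}^{L/2}$. The columns of $\mathbf A_{L/2}$ are the vectors $\mathbf v(\omega_j)$. By (2.1), its singular values lie in $[\sqrt{\eta/2},\sqrt2]$. The next lemma uses the differencing argument of Haraux [13].

**Lemma 2.1** *Assume (2.3), and let $d(\omega)$ be the distance from $\omega$ to the nearest frequency. There is $\mu_0=\mu_0(\eta)>0$ such that*

$$\|\mathbf v(\omega)-\mathbf A_{L/2}\,\mathbf x\|\ge\mu_0\min\{1,N\,d(\omega)\}\qquad(\omega\in\mathbb R,\ \mathbf x\in\mathbb C^{2M+1}).$$

*Proof.* Let $\mathbf y:=\mathbf v(\omega)-\mathbf A_{L/2}\mathbf x$ and $S:=\lfloor\eta L/4\rfloor\ge2$. For $1\le\nu\le S$ and $-L/2\le k\le L/2-S$,

$$\sqrt{L+1}\,\big(e^{i\nu\omega}y_k-y_{k+\nu}\big)=\sum_jx_j\big(e^{i\nu\omega_j}-e^{i\nu\omega}\big)e^{ik\omega_j}.$$

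Since $L+1-S-2\pi/q\ge\eta L/4$, inequality (2.1) yields

$$\frac{\eta L}4\sum_j|x_j|^2\,|1-e^{i\nu(\omega-\omega_j)}|^2\le4(L+1)\|\mathbf y\|^2 .$$

Averaging over $\nu$ and using (2.2), we get $\|\mathbf x\|\min\{1,Nd(\omega)\}\le C\|\mathbf y\|$. The assertion follows from $1=\|\mathbf v(\omega)\|\le\|\mathbf y\|+\sqrt2\,\|\mathbf x\|$. ■

## 3. Vandermonde-type matrices with random phases

Define the phases at the center of the sampling interval by $\rho_je^{iN\omega_j}=|\rho_j|e^{i\phi_j}$. Then $\phi_{-j}\equiv-\phi_j \pmod{2\pi}$. With $\boldsymbol\Phi:=\operatorname{diag}(e^{i\phi_j})_{j=-M}^M$ and $n\in\mathbb N$, put

$$s_n:=\min\{\|\mathbf A_n\boldsymbol\Phi\mathbf b\|:\ \mathbf b\in\mathbb R^{2M+1},\ \|\mathbf b\|=1\}. \tag{3.1}$$

The minimum is taken over *real* vectors. Inequality (2.1) bounds $s_n$ from below only if $(2n+1)q>2\pi$. We shall work under the condition

$$nq\ge(1+\eta)\,\pi/2, \tag{3.2}$$

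which requires about half as many rows.

In this section $n$ is large in terms of $\eta$. As $q$ is only a lower bound, we may assume equality in (3.2). Set

$$p:=\lfloor\eta n/8\rfloor,\qquad n':=n-p,\qquad n'':=n-2p,\qquad \mathbf A:=\mathbf A_{n'},\qquad\mu:=\sqrt{\eta/3}.$$

For $\nu\in\{n',n''\}$, inequality (2.1) gives

$$\|\mathbf A_\nu\|_2\le2,\qquad \|\mathbf A_\nu\mathbf x\|\ge\mu\|\mathbf x\|\ \text{ if the frequencies in the support of }\mathbf x\text{ are }2q\text{-separated}. \tag{3.3}$$

We need two deterministic lemmas. The first treats vectors with few nonzero entries by interpolating polynomials of the kind used by Li and Liao [14].

**Lemma 3.1** *If $\mathbf x$ has exactly $t$ nonzero entries and $1\le t\le n'$, then $\|\mathbf x\|\le60^t\|\mathbf A\mathbf x\|$.*

*Proof.* Fix a point $z_0=e^{i\omega_j}$ with $x_j\ne0$. Let $z_1,\dots,z_{t-1}$ be the other points of the support, ordered by their angular distances $d_1\le\dots\le d_{t-1}$ from $z_0$. Then $d_l\ge lq/2$. With $\nu_l:=\lfloor\min\{n'/t,\pi/d_l\}\rfloor\ge1$ and $n'q\ge7\pi/16$, we obtain

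$$|z_0^{\nu_l}-z_l^{\nu_l}|\ge\frac{2\nu_ld_l}\pi\ge\min\Big\{\frac{n'd_l}{\pi t},1\Big\}\ge\frac l{5t}.$$

The polynomial

$$P(z):=\frac1{n'+1}\sum_{k=0}^{n'}\Big(\frac z{z_0}\Big)^k\ \prod_{l=1}^{t-1}\frac{z^{\nu_l}-z_l^{\nu_l}}{z_0^{\nu_l}-z_l^{\nu_l}}$$

has degree at most $2n'$. It equals 1 at $z_0$ and vanishes at $z_1,\dots,z_{t-1}$. On the unit circle, the product is bounded by $\prod_l(10t/l)\le(10e)^t$. So the coefficient vector of $P$ has norm at most $(10e)^t/\sqrt{n'+1}$. Pairing it with $\mathbf A\mathbf x$ gives $|x_j|\le\sqrt2\,(10e)^t\|\mathbf A\mathbf x\|$. Finally, $\sqrt{2t}\,(10e)^t\le60^t$. ■

By (3.3), every second column of $\mathbf A$ can be retained without loss of stability. The second lemma allows us to retain somewhat more than half of the columns. It is a simple uniform case of the density principle of Kahane [15].

**Lemma 3.2** *There is an integer $\Lambda=\Lambda(\eta)\ge2$ with the following property. Let $S_1,S_2$ be disjoint index sets whose frequencies are $2q$-separated and $\Lambda q$-separated, respectively. Then $\|\mathbf A\mathbf x\|\ge c\|\mathbf x\|$ for all $\mathbf x$ supported on $S_1\cup S_2$.*

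*Proof.* 1. Consider the normalized Fejér kernel

$$K(\omega):=\frac1{p+1}\sum_{|l|\le p}\Big(1-\frac{|l|}{p+1}\Big)e^{il\omega}.$$

It satisfies $K(0)=1$ and $0\le K(\omega)\le\min\{1,\pi^2(p\omega)^{-2}\}$ for $|\omega|\le\pi$. Moreover,

$$1-K(\omega)\ge\frac1{2(p+1)}\sum_{1\le l\le p/2}|1-e^{il\omega}|^2 .$$

Since $pq\ge c$, inequality (2.2) provides $\gamma=\gamma(\eta)>0$ with $K(\omega)\le1-\gamma$ for $q\le|\omega|\le\pi$.

Let $g(\omega):=1-\sum_{j\in S_2}K(\omega-\omega_j)$. At any point, all terms of this sum except the nearest one add up to at most $\beta:=C\Lambda^{-2}$. Choose $\Lambda$ so large that $\beta\le\mu^2\gamma/16$. Then

$$\|g\|_\infty\le1,\qquad g(\omega_j)\ge\gamma/2\quad(j\in S_1),\qquad|g(\omega_j)|\le\beta\quad(j\in S_2).$$

2. Write $g\mathbf x:=(g(\omega_j)x_j)_j$. Multiplication by $g$ acts on the sequence $(\sum_jx_je^{ik\omega_j})_k$ as a convolution of width $p$ and norm $\|g\|_\infty$. Hence $\|\mathbf A_{n''}(g\mathbf x)\|\le2\|\mathbf A\mathbf x\|$. Split $\mathbf x=\mathbf x_1+\mathbf x_2$ according to $S_1$ and $S_2$. By (3.3),

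$$\tfrac12\mu\gamma\|\mathbf x_1\|\le\|\mathbf A_{n''}(g\mathbf x_1)\|\le2\|\mathbf A\mathbf x\|+2\beta\|\mathbf x_2\|,\qquad\mu\|\mathbf x_2\|\le\|\mathbf A\mathbf x\|+2\|\mathbf x_1\| .$$

Insert the second inequality into the first. Since $4\beta/\mu\le\mu\gamma/4$, this gives $\|\mathbf x_1\|\le C\|\mathbf A\mathbf x\|$, and then also $\|\mathbf x_2\|\le C\|\mathbf A\mathbf x\|$. ■

We now prove the Ingham inequality for random phases. The idea is that the entries of an approximate null vector on less than half of the indices determine the remaining entries, whose phases must then take prescribed values. Weighing the size of a net against small-ball probabilities is a standard device of random matrix theory, see e.g. [16].

**Theorem 3.3** *Assume (3.2). Let $\phi_1,\dots,\phi_M$ be independent, with densities on $\mathbb R/2\pi\mathbb Z$ bounded by $B/(2\pi)$, where $B\ge1$. Then, for every integer $r$ with $C\le r\le cn$,*

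$$\mathbb P\big(s_n<e^{-r}\big)\le M\,B^{Cr}\,e^{-cr^2}.$$

*Proof.* Suppose that $\mathbf x\in\boldsymbol\Phi\mathbb R^{2M+1}$ is a unit vector with $\|\mathbf A_n\mathbf x\|<e^{-r}$. Steps 1–3 are deterministic.

1. *Localization.* Let $d:=\lfloor p/r\rfloor\ge1$ and $\tau:=\pi/(2d+1)\le\pi r/p$. Consider

$$\chi(\omega):=\Big(\frac1{2d+1}\sum_{|l|\le d}e^{il\omega}\Big)^r=\sum_{|l|\le p}\chi_le^{il\omega}.$$

This real function satisfies $|\chi(\omega)|\le(\tau/|\omega|)^r$ for $|\omega|\le\pi$, and $\chi(\omega)\ge(\cos\frac12)^r$ for $|\omega|\le\tau/\pi$. As $4\cos\frac12>e$, we get for $r\ge7$

$$\int_{4\tau<|\omega|\le\pi}\chi^2\le\frac{4\pi}{2r-1}\big(4\cos\tfrac12\big)^{-2r}\int_{-\pi}^\pi\chi^2\le e^{-2r}\int_{-\pi}^\pi\chi^2 . \tag{3.4}$$

Put $\mathbf x^\theta:=(\chi(\omega_j-\theta)x_j)_j$ and $y_k:=\sum_jx_je^{ik\omega_j}$. Then

$$\sum_jx_j^\theta e^{ik\omega_j}=\sum_l\chi_le^{-il\theta}y_{k+l}.$$

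Denote the mean over $\theta\in[0,2\pi]$ by $\langle\cdot\rangle$. Parseval's identity gives $\langle\|\mathbf A\mathbf x^\theta\|^2\rangle\le2e^{-2r}\langle\chi^2\rangle$.

Let $\mathbf u^\theta$ be the part of $\mathbf x^\theta$ on the frequencies within distance $4\tau$ of $\theta$. By (3.4),

$$\langle\|\mathbf x^\theta-\mathbf u^\theta\|^2\rangle\le e^{-2r}\langle\chi^2\rangle,\qquad\langle\|\mathbf u^\theta\|^2\rangle\ge\tfrac12\langle\chi^2\rangle .$$

With $\|\mathbf A\|_2\le2$, it follows that $\langle\|\mathbf A\mathbf u^\theta\|^2\rangle\le24e^{-2r}\langle\|\mathbf u^\theta\|^2\rangle$. So some $\mathbf u=\mathbf u^\theta\ne\mathbf 0$ satisfies $\|\mathbf A\mathbf u\|\le5e^{-r}\|\mathbf u\|$. Since $\chi$ is real, $\mathbf u\in\boldsymbol\Phi\mathbb R^{2M+1}$.

The vector $\mathbf u^*:=(\bar u_{-j})_j$ also lies in $\boldsymbol\Phi\mathbb R^{2M+1}$, and $\mathbf A\mathbf u^*=\overline{\mathbf A\mathbf u}$. One of the vectors $\mathbf u\pm\mathbf u^*$ has norm at least $\|\mathbf u\|$. We normalize it and call it $\mathbf x$ from now on. Thus

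$$x_j=b_je^{i\phi_j},\quad b_j\in\mathbb R,\qquad\mathbf x^*=\pm\mathbf x,\qquad\|\mathbf x\|=1,\qquad\|\mathbf A\mathbf x\|\le10e^{-r}. \tag{3.5}$$

Further, $x_j=0$ unless $|j|\in I$, where

$$I=\{j_0,\dots,j_0+W-1\}\cap\{0,\dots,M\},\qquad W:=\lfloor8\tau/q\rfloor+1\le Cr,$$

for some $j_0\in\{0,\dots,M\}$.

2. *Many entries are large.* Let $\mathbf x'$ consist of the entries of $\mathbf x$ with $|x_j|\ge e^{-r/2}$, and let $t$ be their number. Then $t\le2W\le n'$ and $\|\mathbf x-\mathbf x'\|\le\sqrt{2W}e^{-r/2}\le1/2$. Lemma 3.1 gives

$$\tfrac12\le60^t\big(10e^{-r}+2\sqrt{2W}e^{-r/2}\big).$$

Hence $t\ge r/13$ for $r\ge C$. Define the weights

$$w_j:=\log\max\{1,e^r|x_j|\}\in[0,r]\qquad(j\in I).$$

Since $|x_{-j}|=|x_j|$, at least $t/2$ of them are at least $r/2$. Therefore $\sum_{j\in I}w_j\ge r^2/52$.

3. *A stable index set carries most of the weight.* Let $I':=\{j\in I:\Lambda\le j\le M-\Lambda\}$. Its weight $w'$ is at least $r^2/52-2\Lambda r$. Let $S_1$ be the heavier of the two parity classes in $I'$. Let $S_2$ be the heaviest residue class modulo $\Lambda$ in $I'\setminus S_1$. Put $S:=S_1\cup S_2$ and $F:=I\setminus S$. The weight of $I'\setminus S$ is at most $(1-1/\Lambda)w'/2$. So, for $r\ge C$,

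$$\sum_{j\in S}w_j-\sum_{j\in F}w_j\ge\frac{w'}\Lambda-2\Lambda r\ge cr^2 . \tag{3.6}$$

By the definition of $I'$, Lemma 3.2 applies to the sets $S_1\cup(-S_1)$ and $S_2\cup(-S_2)$. Thus the submatrix $\mathbf A_S$ of $\mathbf A$ with the columns in $S\cup(-S)$ has a pseudoinverse with $\|\mathbf A_S^\dagger\|_2\le C$.

4. *The phases on $S$ are nearly determined.* Put $k_j:=\lceil w_j\rceil\in\{0,\dots,r\}$ for $j\in I$. For $j\in F$, round $b_j$ to a nearest point $\hat b_j\in e^{-r}\mathbb Z$. Since $|b_j|\le e^{k_j-r}$, there are at most $4e^{k_j}$ possible values of $\hat b_j$.

Let $\hat{\mathbf x}_F$ be the vector with the entries $\hat b_je^{i\phi_j}$ for $j\in F$, extended to $-F$ by the symmetry in (3.5), and zero elsewhere. Define $\hat{\mathbf x}_S:=-\mathbf A_S^\dagger\mathbf A\hat{\mathbf x}_F$. This vector does not depend on the phases $\phi_j$ with $j\in S$. If $\mathbf x_S$ is the part of $\mathbf x$ on $S\cup(-S)$, then

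$$\|\mathbf x_S-\hat{\mathbf x}_S\|=\|\mathbf A_S^\dagger(\mathbf A_S\mathbf x_S+\mathbf A\hat{\mathbf x}_F)\|\le C\sqrt W\,e^{-r}.$$

Let $\psi_j$ be the argument of the $j$-th entry of $\hat{\mathbf x}_S$, with $\arg0:=0$. The distance of $x_j$ from the line $e^{i\psi_j}\mathbb R$ is then at most $C\sqrt We^{-r}$. If $k_j\ge1$, we also have $|x_j|>e^{k_j-1-r}$. Consequently

$$|\sin(\phi_j-\psi_j)|\le C\sqrt W\,e^{-k_j}\qquad(j\in S), \tag{3.7}$$

where the case $k_j=0$ is trivial.

5. *Union bound.* Fix $I$, the sign in (3.5), the set $S$, the integers $k_j$ and the numbers $\hat b_j$. Condition on the phases $\phi_j$ with $j\in F$. Then the $\psi_j$ are fixed. By independence, (3.7) has probability at most $\prod_{j\in S}(CB\sqrt We^{-k_j})$.

There are $M+1$ choices of $I$, two signs, at most $2\Lambda$ sets $S$, and at most $(r+1)^W$ choices of the $k_j$. For each of them there are at most $\prod_{j\in F}4e^{k_j}$ choices of the $\hat b_j$. By (3.6), only choices with $\sum_Sk_j-\sum_Fk_j\ge cr^2-W$ occur. Altogether,

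$$\mathbb P(s_n<e^{-r})\le4\Lambda(M+1)\big(CB(r+1)\sqrt W\big)^We^{-cr^2}.$$

Since $W\le Cr$, the last bound is at most $MB^{Cr}\exp(Cr\log r-cr^2)$. For large $r$, the term $Cr\log r$ is absorbed by decreasing $c$. ■

## 4. Forward–backward approximate Prony method

Let $L$ be even, $n:=N-L/2$, and let $\mathbf J$ be the matrix of order $L+1$ that reverses the order of the entries. We form

$$\tilde{\mathbf H}:=(\tilde h_{k+l})_{k,l=0}^{2n,\,L},\qquad\tilde{\mathbf G}:=\frac1{\sqrt{2(2n+1)(L+1)}}\begin{pmatrix}\tilde{\mathbf H}\\ \tilde{\mathbf H}\mathbf J\end{pmatrix}. \tag{4.1}$$

The matrices $\mathbf H$ and $\mathbf G$ are formed in the same way from the exact samples. The algorithm departs from [1] in two respects. The second block in (4.1) is the forward–backward device of [11]. Further, the polynomials of all small singular values are used together, as in MUSIC [17, 4, 6]. The last step is the weighted least squares step of [1].

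**Algorithm 4.1** (Forward–backward APM)

*Input:* $N$, an even integer $L$ with $N\le L\le3N/2$, the data $\tilde h_0,\dots,\tilde h_{2N}$, the accuracy $\varepsilon$.

1. Compute a singular value decomposition of $\tilde{\mathbf G}$. Let $m$ be the number of singular values larger than $2\varepsilon$, and set $M:=\lfloor m/2\rfloor$. Collect the remaining $L+1-m$ orthonormal right singular vectors in the real matrix $\mathbf U=(u_{l,\nu})$.

2. With $\tilde P_\nu(z):=\sum_{l=0}^Lu_{l,\nu}z^l$, form
$$R(\omega):=\Big(\frac1{L+1}\sum_\nu|\tilde P_\nu(e^{i\omega})|^2\Big)^{1/2}=\|\mathbf U^T\mathbf v(\omega)\| .$$
Start with the point $0$. Add $M$ points successively, each time a minimizer of $R$ among the points of $[0,\pi]$ at distance at least $2/N$ from those already chosen. Sort them as $0=\tilde\omega_0<\dots<\tilde\omega_M$ and put $\tilde\omega_{-j}:=-\tilde\omega_j$.

3. With $\tilde{\mathbf V}:=(e^{ik\tilde\omega_j})_{k=0,\,j=-M}^{2N,\,M}$ and $\mathbf D:=\operatorname{diag}\big(1-\frac{|k-N|}{N+1}\big)_{k=0}^{2N}$, compute the minimizer $\tilde{\boldsymbol\rho}$ of $\|\mathbf D^{1/2}(\tilde{\mathbf V}\tilde{\boldsymbol\rho}-\tilde{\mathbf h})\|$.

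*Output:* $M$, $\tilde\omega_j$, $\tilde\rho_j$ $(j=-M,\dots,M)$.

Since $R^2$ is a trigonometric polynomial of degree at most $L$, step 2 reduces to finding the zeros of its derivative and comparing finitely many values. We assume exact arithmetic. The following theorem takes the place of [1, Theorem 4.4].

**Theorem 4.2** *Assume (1.2) and (2.3). Let $s:=s_{N-L/2}>0$ and $\varepsilon\le c\,s\rho_{\min}$. Then Algorithm 4.1 finds the correct $M$, and*

$$\sum_j|\rho_j|^2R(\omega_j)^2\le\frac{16\,\varepsilon^2}{s^2}. \tag{4.2}$$

*Moreover, the errors $d_j:=\tilde\omega_j-\omega_j$ satisfy*

$$N\Big(\sum_j|\rho_j|^2d_j^2\Big)^{1/2}\le\frac{C\varepsilon}s . \tag{4.3}$$

*Proof.* 1. Centering the row and column indices gives

$$\mathbf H=\sqrt{(2n+1)(L+1)}\;\mathbf A_n\boldsymbol\Phi\operatorname{diag}(|\rho_j|)\,\mathbf A_{L/2}^T .$$

Since $\mathbf H$ is real and $\overline{\mathbf A}_{L/2}^{\,T}\mathbf J=\mathbf A_{L/2}^T$, it follows that

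$$\mathbf G=\mathbf Z\operatorname{diag}(|\rho_j|)\,\mathbf A_{L/2}^T,\qquad\mathbf Z:=\frac1{\sqrt2}\begin{pmatrix}\mathbf A_n\boldsymbol\Phi\\ \overline{\mathbf A_n\boldsymbol\Phi}\end{pmatrix}.$$

The matrix $\mathbf Z^H\mathbf Z$ is the real part of $(\mathbf A_n\boldsymbol\Phi)^H\mathbf A_n\boldsymbol\Phi$. So its smallest eigenvalue is $s^2$ by (3.1). Thus $\mathbf G$ has rank $2M+1$, and its smallest nonzero singular value is at least $\sqrt{\eta/2}\,s\rho_{\min}$, which exceeds $4\varepsilon$.

Each sample occurs at most $2n+1$ times in $\tilde{\mathbf H}$. Hence $\|\tilde{\mathbf G}-\mathbf G\|_F\le2\varepsilon$, and Weyl's inequality shows that $m=2M+1$. By the Eckart–Young theorem, $\|\tilde{\mathbf G}\mathbf U\|_F\le\|\tilde{\mathbf G}-\mathbf G\|_F$. Therefore

$$s\Big(\sum_j|\rho_j|^2R(\omega_j)^2\Big)^{1/2}\le\|\mathbf G\mathbf U\|_F\le4\varepsilon,$$

which is (4.2).

2. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\mathbf G$. By the symmetry of the frequencies, this kernel is the orthogonal complement of the range of $\mathbf A_{L/2}$. The projectors $\boldsymbol\Pi$ and $\mathbf U\mathbf U^T$ have the same rank. So

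$$\vartheta:=\|\boldsymbol\Pi-\mathbf U\mathbf U^T\|_2=\|(\mathbf I-\boldsymbol\Pi)\mathbf U\|_2\le\frac{4\varepsilon}{\sqrt{\eta/2}\,s\rho_{\min}}.$$

We choose $c$ so small that $\vartheta\le\mu_0/5$. Then $R(\omega_j)\le\vartheta$ for all $j$, and by Lemma 2.1

$$R(\omega)\ge\mu_0\min\{1,Nd(\omega)\}-\vartheta . \tag{4.4}$$

3. We claim that the points chosen in step 2 of the algorithm lie within $1/(2N)$ of distinct frequencies $\omega_0,\dots,\omega_M$. This holds for the starting point.

Suppose that it holds for the points chosen so far. Since $q>4/N$, every positive frequency that is not yet matched is admissible in the next minimization. So the next point $\tilde\omega$ has $R(\tilde\omega)\le\vartheta$. By (4.4), it lies within $1/(2N)$ of some $\omega_j$ with $j\ge0$. This frequency is not yet matched, because $\tilde\omega$ has distance at least $2/N$ from the earlier points. This proves the claim. As $\omega_j$ was admissible, it also shows that

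$$R(\tilde\omega_j)\le R(\omega_j).$$

The last inequality extends to negative $j$, since $R$ is even.

4. We have $\boldsymbol\Pi\mathbf v(\omega_j)=\mathbf 0$ and $\|\mathbf v'(\omega)\|\le N$. Lemma 2.1 now gives

$$\mu_0N|d_j|\le\|\boldsymbol\Pi(\mathbf v(\tilde\omega_j)-\mathbf v(\omega_j))\|\le R(\tilde\omega_j)+R(\omega_j)+\vartheta N|d_j| .$$

Hence $N|d_j|\le CR(\omega_j)$, and (4.3) follows from (4.2). ■

## 5. Sensitivity analysis

We first complete the deterministic estimate. The phases enter only through the number $s$.

**Theorem 5.1** *Assume (1.2) and (2.3). Let $s:=s_{N-L/2}>0$ and $\varepsilon\le c\,s\rho_{\min}$. Then Algorithm 4.1 finds the correct $M$, and its output $\tilde f$ satisfies*

$$\Delta(f,\tilde f)\le C\varepsilon/s .$$

*Proof.* 1. By (4.3), $N\max_j|d_j|\le C\varepsilon/(s\rho_{\min})$. After decreasing $c$, we may assume that $|d_j|\le1/N$ and that the computed frequencies have separation at least $2\pi(1+\eta/2)/L$. On the $L+1$ central samples, the diagonal entries of $\mathbf D$ are at least $1/4$. So (2.1) shows that the smallest singular value of $\mathbf D^{1/2}\tilde{\mathbf V}$ is at least $c\sqrt N$.

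Let $\mathbf V$ be the matrix $\tilde{\mathbf V}$ formed with the true frequencies. Since $\tilde{\mathbf h}=\mathbf V\boldsymbol\rho+\mathbf e$ and $\|\mathbf D\|_2\le1$,

$$\|\tilde{\boldsymbol\rho}-\boldsymbol\rho\|\le CN^{-1/2}\big(\|(\tilde{\mathbf V}-\mathbf V)\boldsymbol\rho\|+\sqrt{2N+1}\,\varepsilon\big).$$

2. By (2.1), $\|\mathbf V\|_2\le2\sqrt N$. Expanding $e^{ikd_j}-1$ into its power series, we obtain

$$\|(\tilde{\mathbf V}-\mathbf V)\boldsymbol\rho\|\le\sum_{\nu\ge1}\frac{(2N)^\nu}{\nu!}\,\|\mathbf V(\rho_jd_j^\nu)_j\|\le2e^2N^{3/2}\,\|(\rho_jd_j)_j\| .$$

Together with (4.3) and $s\le1$, this proves the assertion. ■

Now we divide the samples in the ratio $2:1$ between the columns and the rows of $\tilde{\mathbf H}$. This gives the main result.

**Theorem 5.2** *For every $0<\eta\le1$ there are constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, and fix frequencies as in (1.1) with separation*

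$$q\ge(1+\eta)\,\frac{3\pi}{2N}.$$

*Let the arguments of $\rho_1,\dots,\rho_M$ be independent, with densities bounded by $B/(2\pi)$, where $1\le B\le e^{\sqrt N}$. For $e^{-N}\le\delta\le1/2$, put*

$$\Gamma:=B^C\exp\big(C\sqrt{\log(M/\delta)}\big).$$

*Then, with probability at least $1-\delta$, the following holds simultaneously for all real $\rho_0\ne0$, all positive moduli $|\rho_1|,\dots,|\rho_M|$, and all data (1.2) with $\varepsilon\le\rho_{\min}/\Gamma$. Algorithm 4.1 with $L=2\lceil2N/3\rceil$ finds the correct $M$, and*

$$\|\boldsymbol\rho-\tilde{\boldsymbol\rho}\|+N\Big(\sum_j|\rho_j|^2|\omega_j-\tilde\omega_j|^2\Big)^{1/2}\le\Gamma\varepsilon .$$

*Proof.* This choice of $L$ satisfies (2.3), and $n=N-L/2=\lfloor N/3\rfloor$. For $N\ge N_0$, condition (3.2) holds with $\eta/2$ in place of $\eta$. The phases $\phi_j=\arg\rho_j+N\omega_j$ are independent and obey the same density bound. Choose

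$$r:=\big\lceil C'\big(\sqrt{\log(M/\delta)}+\log B\big)\big\rceil$$

with a sufficiently large $C'=C'(\eta)$. Since $M\le\pi/q\le N$, we have $r\le C\sqrt N$. So $r$ lies in the range of Theorem 3.3 for $N\ge N_0$, and

$$\mathbb P(s_n<e^{-r})\le MB^{Cr}e^{-cr^2}\le Me^{-cr^2/2}\le\delta .$$

The number $s_n$ depends neither on $\rho_0$, nor on the moduli, nor on the errors. On the event $s_n\ge e^{-r}$, Theorem 5.1 gives the assertion, provided that the constant $C$ in $\Gamma$ is large enough. ■

Uniform phases correspond to $B=1$. Larger values of $B$ cover arbitrary phases that are disturbed independently and uniformly within intervals of length $2\pi/B$.

**Remark 5.3** Above the worst-case threshold no randomness is needed. If $qN\ge2\pi(1+\eta)$ and $N\ge N_0$, take the even number $L\in\{N,N+1\}$. Then (2.1) gives $s^2\ge\eta/2$ for all phases, and Theorem 5.1 yields $\Delta(f,\tilde f)\le C\varepsilon$ for $\varepsilon\le c\rho_{\min}$. This includes the range $q>\pi^2/N$ of [1, Theorem 5.2]. Estimates of this order at larger separation are due to [6]. □

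## 6. Examples

We show that Theorem 5.2 is sharp. Define the condition number

$$\kappa(f):=\limsup_{f'\to f}\ \frac{\Delta(f,f')}{\max_{0\le k\le2N}|f(k)-f'(k)|}\in(0,\infty],$$

where $f'\ne f$ runs through the sums (1.1) with the same $M$ whose parameters tend to those of $f$.

The samples of $f'$ are admissible data for both $f$ and $f'$ when $\varepsilon$ is the denominator of this quotient. Suppose that some method achieves $\Delta\le\Gamma\varepsilon$ for all small $\varepsilon$ and all sums near $f$. Then $\Gamma\ge\kappa(f)/2$ by the triangle inequality. Since $s$ is continuous in the parameters, Theorem 5.1 provides bounds of exactly this local kind.

**Lemma 6.1** *Let $a,\theta>0$. There are $c,\ell_0>0$, depending only on $a$ and $\theta$, with the following property. Let $\ell\ge\ell_0$ be an integer and $h:=2\pi/((1+\theta)\ell)$. If*

$$Y(x):=\sum_{j=1}^\ell\Big(\alpha_j+\frac{ix}a\beta_j\Big)e^{ijx}\qquad(\alpha_j,\beta_j\in\mathbb C) \tag{6.1}$$

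*vanishes at all points of $X:=h\mathbb Z\cap[-(1+\theta)a,(1+\theta)a]$, then*

$$\max_{|x|\le a}|Y(x)|\le e^{-c\ell}\,\|(\boldsymbol\alpha,\boldsymbol\beta)\| .$$

*Proof.* Let $\|(\boldsymbol\alpha,\boldsymbol\beta)\|=1$, so that $|Y(y)|\le\sqrt\ell\,(1+|y|/a)$ for real $y$. Put

$$r:=\lfloor\theta^2a\ell/6\rfloor\ge3,\qquad w(y):=\Big(\frac{\sin(\theta\ell y/(2r))}{\theta\ell y/(2r)}\Big)^r .$$

Then $|w(y)|\le(\theta a/(3|y|))^r$. Fix $x\in[-a,a]$. The function $y\mapsto e^{-i(\ell+1)y/2}Y(y)\,w(y-x)$ is square integrable and of exponential type at most $\pi/h$. The sampling theorem, evaluated at $y=x$, gives

$$|Y(x)|\le\sum_{y\in h\mathbb Z\setminus X}|Y(y)|\,|w(y-x)| .$$

All points in this sum satisfy $|y-x|\ge\theta a$. So the sum is at most $C(a,\theta)\,\ell^{3/2}\,3^{-r}$. ■

**Theorem 6.2** *Let $0<a<2\pi$. There are $c,M_0>0$, depending only on $a$, such that the following holds. Let $q=a/N$, $M\ge M_0$, $(2M+1)q\le2\pi$, and $\omega_j=jq$. The moduli $|\rho_j|>0$ are arbitrary.*

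*(i) If $a<3\pi/2$, then $\kappa(f)\ge e^{cM}$ for all phases.*

*(ii) If $\phi_1=\dots=\phi_M=0$, then $\kappa(f)\ge e^{cM}$.*

*(iii) If $\phi_1,\dots,\phi_M$ are independent and uniform, then $\kappa(f)\ge\exp(c\sqrt{\log M})$ with probability at least $1-\exp(-M^{1/3})$.*

*Proof.* 1. Let $\alpha_j\in\mathbb C$ and $\beta_j\in e^{i\phi_j}\mathbb R$ for $j=1,\dots,M$, not all zero. Move the centered coefficient $\gamma_j:=\rho_je^{iN\omega_j}$ with velocity $\alpha_j$, and move $\omega_j$ with the real velocity $\beta_j/(N\gamma_j)$. The parameters with negative index move symmetrically.

Then $f(N+k)$ has the derivative $2\operatorname{Re}Y(qk)$ for $|k|\le N$, where $Y$ is given by (6.1) with $\ell=M$. The coefficient $\rho_j$ has the derivative $e^{-iN\omega_j}(\alpha_j-i\beta_j)$. So $\Delta$ grows at a rate of at least

$$\sqrt2\,\big(\|\boldsymbol\alpha-i\boldsymbol\beta\|+\|\boldsymbol\beta\|\big)\ge\|(\boldsymbol\alpha,\boldsymbol\beta)\| .$$

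Hence

$$\kappa(f)\ge\frac{\|(\boldsymbol\alpha,\boldsymbol\beta)\|}{2\max_{|x|\le a}|Y(x)|}. \tag{6.2}$$

The set $X$ of Lemma 6.1 has at most $(1+\theta)^2a\ell/\pi+1$ points.

2. For (i), choose $\theta$ with $(1+\theta)^2a<3\pi/2$ and take $\ell=M$. For large $M$, the vanishing of $Y$ on $X$ imposes fewer than $3M$ real linear conditions on the $3M$ real unknowns. So there is a nonzero solution, and Lemma 6.1 and (6.2) prove (i).

3. Now choose $\theta$ with $(1+\theta)^2a<2\pi$, and let all $\alpha_j,\beta_j$ be real. Then $Y(-x)=\overline{Y(x)}$. Thus the vanishing of $Y$ on $X$ amounts to only $|X|$ real conditions, and $|X|<2\ell$ for large $\ell$. By Lemma 6.1, there is a real unit vector $(\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R^{2\ell}$ with $\max_{|x|\le a}|Y(x)|\le e^{-c\ell}$. Taking $\ell=M$ proves (ii).

4. For (iii), take $\ell:=\lfloor\frac12\sqrt{\log M}\rfloor$, and form $\lfloor M/\ell\rfloor$ disjoint blocks of $\ell$ consecutive positive indices. Call a block aligned if all its phases lie within $e^{-\ell}$ of $0$. A block is aligned with probability

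$$(e^{-\ell}/\pi)^\ell\ge e^{-2\ell^2}\ge M^{-1/2}.$$

So for large $M$ there is an aligned block with probability at least $1-\exp(-M^{1/3})$.

Place the vector from step 3 on this block, multiply each $\beta_j$ by $e^{i\phi_j}$, and set all other entries to zero. Shifting the indices does not change $|Y|$. The phase factors change it by at most $\sqrt\ell\,e^{-\ell}$ on $[-a,a]$. Now (6.2) gives

$$\kappa(f)\ge\tfrac12\big(e^{-c\ell}+\sqrt\ell\,e^{-\ell}\big)^{-1},$$

which proves (iii). ■

By (i), the constant $3/2$ in Theorem 5.2 cannot be lowered for any distribution of the phases. By (ii), some condition on the phases is necessary below $2\pi/N$. By (iii), the growth of $\Gamma$ in $M$ is optimal up to the constant in the exponent, throughout the range $3\pi/2<qN<2\pi$. The dependence of the constants on $\eta$, and the behavior at $qN=3\pi/2$ itself, remain open.
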